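# A feasible active set method with cubic complexity for well-conditioned quadratic problems with simple bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

The feasible active set method of Hungerländer and Rendl minimizes a strictly convex quadratic function of $n$ variables under bounds $x\le b$ in finitely many iterations. We show that it can need more than $2^{n/5}$ iterations, even if the Hessian has condition number below 100. We then present a feasible active set method which starts from the full active set and releases only bounds that are inactive at the optimum, so that it stops after at most $n$ iterations. Let $\kappa$ be the largest diagonal entry of the Hessian divided by its smallest eigenvalue. The new method finds the exact solution in $O(n^3+n^2\kappa\log n)$ arithmetic operations, for arbitrary real bounds and linear terms. For $\kappa\le n/\log n$ this is the order of a single dense Cholesky factorization. Fast matrix multiplication makes the cost subcubic if a bound $\kappa\le n^{1-\varepsilon}$ is known. An interior point safeguard limits it to $O(n^4\log^2(n\kappa))$ for every positive definite Hessian.

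**Key words.** active set methods; quadratic programming; bound constraints; scaling; worst-case complexity

## 1 Introduction

This paper deals with the problem

$$\min_x\ J(x)=\tfrac12x^\top Qx+q^\top x\quad\text{subject to}\quad x\le b, \tag{1}$$

with a symmetric positive definite matrix $Q$ of order $n\ge2$ and $b,q\in\mathbb R^n$. Once the optimal active set is known, (1) reduces to one linear system. We ask how much more it costs to find that set exactly. Our bounds involve

$$\kappa:=\frac{\max_i q_{ii}}{\lambda_{\min}(Q)},\qquad 1\le\kappa\le\operatorname{cond}(Q).$$

The primal-dual active set method of Kunisch and Rendl [13] is fast in practice but may cycle. Curtis et al. [5] and Hungerländer and Rendl [11] give globally convergent versions. The main result of [11], its Theorem 9, states that a method with primal feasible iterates, the modified KR-Algorithm, terminates for every $Q\succ0$. No running time is given, and Remark 6 of [11] notes that a polynomial one is not guaranteed. Dostál and Schöberl [8] combine finite termination with a linear rate. Linear bounds on the number of pivots are known for $M$-matrices [1], for some related classes [18], and for a greedy single-index rule under further hypotheses on the matrix [2]. Exponential examples are known for classical pivoting methods [9] and for Wolfe's method [6, 7].

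Interior point methods solve (1) exactly in $O(n^3L)$ operations, where $L$ is the encoding length of $Q$, $q$ and $b$ [15]. Granot and Skorin-Kapov [10] remove the dependence on $q$ and $b$ with the variable fixing technique of Tardos [20]; see [4] for recent progress on separable objectives. Such schemes may solve a full auxiliary problem for each variable that they fix. For linear programming a strongly polynomial algorithm was found by OpenAI in 2026, and Li et al. [14] have lowered its exponent to 50. These results do not give a cost comparable to that of one linear system.

Our aim is to replace finite termination by a bound of that size. Let $s$ be the number of bounds that are inactive at the solution of (1). We prove the following.

- The modified KR-Algorithm can take more than $2^{n/5}$ iterations with $\operatorname{cond}(Q)<100$ (Theorem 3). A better bound therefore requires a different algorithm.
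- A new feasible active set method, started from the full active set, makes exactly $s$ index changes. It uses $O(n^3+ns\kappa\log n)$ operations, without any nondegeneracy assumption (Theorem 8).
- With a safeguard, the cost is also $O(n^4\log^2(n\kappa))$ (Theorem 9).
- Given $K\ge\kappa$ with $K\log n\le n$, fast matrix multiplication reduces the cost to $O(n^{21/8}(K\log n)^{3/8})$ (Theorem 10).

For general dense $Q$ and arbitrary real $b,q$, we know of no earlier exact method that has cost $O(n^3)$ while $\kappa$ grows like a power of $n$. We also know of none that is subcubic, even for bounded $\kappa$. Our bounds do depend on $\kappa$, so the method is not claimed to be strongly polynomial in general.

The method moves active variables away from their bounds, and back, in steps of a common length $\Delta$, which is halved repeatedly. A variable that gets far enough from its bound is provably inactive at the optimum and is eliminated for good. Scaling with permanent elimination comes from the network flow algorithms of Orlin [17] and Végh [21]. Forward and backward steps of fixed length on an $\ell_1$-penalized objective appear in the work of Zhao and Yu [25]. Xiao and Zhang [23] and Zhang [24] bound the work of homotopy and greedy methods in terms of the sparsity of the target. What we add is a way to charge the steps at all scales to the inactive variables, so that each pays for $O(\kappa\log n)$ steps in total, whatever its magnitude.

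Section 2 recalls the algorithm of [11], and Section 3 contains the exponential example. The new method is developed in Section 4 and extended in Section 5. The appendix treats two-sided bounds by duality.

**Notation:** We put $\mathcal N=\{1,\dots,n\}$. Subscripts $\mathcal A,\mathcal I\subseteq\mathcal N$ select subvectors and submatrices. We write $t^+=\max\{t,0\}$ and $t^-=\max\{-t,0\}$, and $\|\cdot\|$ is the Euclidean norm. An operation is an exact arithmetic operation or a comparison of real numbers. Square roots are allowed only in Remark 1, Theorem 9 and the appendix.

## 2 The modified KR-Algorithm from [11]

It is convenient to work with the slack $z=b-x$. With $c=Qb+q$, problem (1) becomes

$$\min_{z\ge0}\ P(z)=\tfrac12z^\top Qz-c^\top z=J(x)-J(b).$$

The vector $g=c-Qz$ is the negative of the multiplier $\alpha$ in [11]. The solution $z^*$ is characterized by

$$z^*\ge0,\qquad g^*=c-Qz^*\le0,\qquad (g^*)^\top z^*=0. \tag{2}$$

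We put $\mathcal I^*=\{i:z_i^*>0\}$, so that $s=|\mathcal I^*|$.

Let $\mathcal A$ be an active set and $\mathcal I=\mathcal N\setminus\mathcal A$. The equations $z_{\mathcal A}=0$, $g_{\mathcal I}=0$ have a unique solution $z(\mathcal I),g(\mathcal I)$, and $z(\mathcal I)$ minimizes $P$ over the vectors supported on $\mathcal I$. We write $f(\mathcal I)=-2P(z(\mathcal I))$ and note that $0\le f(\mathcal I)\le c^\top Q^{-1}c$. The partition $(\mathcal A,\mathcal I)$ is **primal feasible** if $z(\mathcal I)\ge0$, and **optimal** if in addition $g(\mathcal I)\le0$.

At a primal feasible, nonoptimal partition, the algorithm of [11] first takes the following **plain step**.

1. Replace $\mathcal I$ by $\mathcal I^+:=\mathcal I\cup\{i:g_i(\mathcal I)>0\}$.
2. While $z(\mathcal I)$ has a negative component, remove from $\mathcal I$ all $i$ with $z_i(\mathcal I)\le0$.

The result is accepted if $f$ has increased, which is Case 1 in [11]. Otherwise a smaller problem is solved recursively. The recommended start is $\mathcal A=\mathcal N$.

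## 3 Slow convergence for well-conditioned problems

We construct problems on which exponentially many plain steps are accepted in a row. As in the construction of Klee and Minty [12], a few new variables force a given run to be carried out twice.

We say that $(Q,c)$ has a **$(T,\delta)$-run**, with $\delta>0$, if plain steps from $\mathcal I_0=\emptyset$ produce sets $\mathcal I_1,\dots,\mathcal I_T$ such that

- (R1) $f(\mathcal I_0)<\dots<f(\mathcal I_T)$ and $\mathcal I_T$ is optimal,
- (R2) $z(\mathcal I_t)$ is strictly positive on $\mathcal I_t$ for all $t$,
- (R3) $f(\mathcal I_t^+)\ge f(\mathcal I_T)+\delta$ for all $t<T$.

The new variables will use (R3) to detect whether the run is over. They are described by

$$H=\begin{pmatrix}4&2&0&2&1\\2&4&3&-2&-1\\0&3&4&-3&-2\\2&-2&-3&6&3\\1&-1&-2&3&3\end{pmatrix},\qquad d=\begin{pmatrix}24\\24\\2\\-8\\-1\end{pmatrix},\qquad p=\begin{pmatrix}-8\\-8\\-4\\0\\4\end{pmatrix},$$

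and by the function $\tau(v)=65+p^\top v$. The leading principal minors of $H$ are $4,12,12,24,30$, and

$$30H^{-1}=\begin{pmatrix}34&-38&18&-18&6\\-38&61&-36&21&-12\\18&-36&36&-6&12\\-18&21&-6&21&-12\\6&-12&12&-12&24\end{pmatrix}.$$

Hence $H\succ0$, and the absolute row sums of these matrices place its spectrum in $[5/28,16]$.

For small $\varphi,\bar\varphi\ge0$ and $\mathcal U\subseteq\{1,\dots,5\}$ define

$$F_{\mathcal U}(\varphi)=\max\big\{2(d-9\bar\varphi p)^\top v-v^\top Hv+\varphi\,\tau(v)^2:\ v_i=0\text{ for }i\notin\mathcal U\big\}.$$

At the maximizer $v$, the vector

$$h=d+(\varphi\,\tau(v)-9\bar\varphi)\,p-Hv \tag{3}$$

vanishes on $\mathcal U$. Table 1 lists the values that we need.

| $\mathcal U$ | $v_{\mathcal U}$ | $\tau(v)$ | $F_{\mathcal U}$ | $h$ |
|---|---|---|---|---|
| $\emptyset$ | | $65$ | $0$ | $(24,24,2,-8,-1)$ |
| $\{1\}$ | $6$ | $17$ | $144$ | $(0,12,2,-20,-7)$ |
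| $\{2\}$ | $6$ | $17$ | $144$ | $(12,0,-16,4,5)$ |
| $\{1,2\}$ | $(4,4)$ | $1$ | $192$ | $(0,0,-10,-8,-1)$ |
| $\{1,2,3\}$ | $(-1,14,-10)$ | $1$ | $292$ | |
| $\{1,2,4,5\}$ | $(8,0,-5,2)$ | $9$ | $230$ | |
| $\{1,5\}$ | $(73/11,-28/11)$ | $19/11$ | | |
| $\{1,2,5\}$ | $(17/4,15/4,-1/2)$ | $-1$ | | |

Table 1: The five new variables for $\varphi=\bar\varphi=0$.

**Lemma 1.** *There is a constant $\eta>0$ such that for all $\varphi,\bar\varphi\in[0,\eta]$ we have $H-\varphi pp^\top\succ0$ and the following hold.*

*(a) Every quantity in Table 1 differs from its listed value by less than $1/4$.*

*(b) $F_{\{1\}}=F_{\{2\}}$, and $F'_{\mathcal U}(\varphi)\ge1/2$ for all listed $\mathcal U$.*

*(c) For $\mathcal U=\{1,2,4,5\}$, the component $v_2$ has the sign of $\bar\varphi-\varphi$.*

*Proof.* Definiteness and (a) follow by continuity. The identity in (b) holds because $H_{11}=H_{22}$, $d_1=d_2$ and $p_1=p_2$. Moreover $F'_{\mathcal U}(\varphi)=\tau(v)^2\ge9/16$ by (a).

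For (c) put $\sigma=\varphi\,\tau(v)-9\bar\varphi$. Since $H_{\mathcal U}^{-1}p_{\mathcal U}=\frac43(-1,-1,-1,2)^\top$, equation (3) gives $v_2=-\frac43\sigma$ and $\tau(v)=9+32\sigma$. Therefore $v_2=12(\bar\varphi-\varphi)/(1-32\varphi)$, and it suffices to take $\eta<1/32$. □

**Lemma 2.** *Let $(Q,c)$ have a $(T,\delta)$-run with $T$ odd and $\delta\le1$. Let $0<\epsilon\le1$ satisfy $\epsilon^2c^\top Q^{-1}c\le\eta$, and choose $\bar\varphi$ with $\epsilon^2f(\mathcal I_T)<\bar\varphi<\epsilon^2(f(\mathcal I_T)+\delta)$. Put*

$$Q'=\begin{pmatrix}Q&-\epsilon cp^\top\\-\epsilon pc^\top&H\end{pmatrix},\qquad c'=\begin{pmatrix}65\epsilon c\\d-9\bar\varphi p\end{pmatrix}.$$

*Then $Q'\succ0$, and $(Q',c')$ has a $(2T+1,\epsilon^2\delta/2)$-run.*

*Proof.* By (R3) we have $\bar\varphi\le\eta$. The Schur complement of $Q$ in $Q'$ is positive definite by Lemma 1. The new objective is

$$\tfrac12z^\top Qz-\epsilon\,\tau(v)\,c^\top z+\tfrac12v^\top Hv-(d-9\bar\varphi p)^\top v.$$

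Write inactive sets as pairs $(\mathcal I,\mathcal U)$ and minimize over $z$ first. With $\varphi=\epsilon^2f(\mathcal I)\le\eta$, the new $z$-vector, $g$-vector and $f$-value of such a pair are

$$\big(\epsilon\tau(v)z(\mathcal I),\ v\big),\qquad\big(\epsilon\tau(v)g(\mathcal I),\ h\big),\qquad F_{\mathcal U}(\varphi).$$

As long as $\tau(v)>0$, the old variables thus show the same signs as in the old problem. If one of the two blocks finishes its removals before the other, it stays unchanged while $\tau(v)>0$, because its inactive components are strictly positive. The run has three parts.

*The first $T$ steps.* By Table 1, a plain step from $\mathcal U=\emptyset$ or $\mathcal U=\{1\}$ passes through $\{1,2,3\}$ to $\{2\}$. A step from $(\mathcal I_t,\{2\})$ with $t<T$ first reaches $(\mathcal I_t^+,\{1,2,4,5\})$. Here $\varphi>\bar\varphi$ by (R3), so $v_2<0$, and $\mathcal U$ continues through $\{1,5\}$ to $\{1\}$. All these sets have $\tau(v)>0$. After $t$ steps, $1\le t\le T$, the pair is therefore $(\mathcal I_t,\{2\})$ for odd $t$ and $(\mathcal I_t,\{1\})$ for even $t$. The $f$-values increase strictly by (R1) and Lemma 1(a),(b).

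*Step $T+1$.* Since $T$ is odd, this step starts at $(\mathcal I_T,\{2\})$ and first reaches $(\mathcal I_T,\{1,2,4,5\})$. Now $\varphi<\bar\varphi$, so only the new index 4 is removed. At $(\mathcal I_T,\{1,2,5\})$ we have $\tau(v)<0$. By (R2), all of $\mathcal I_T$ is removed, together with the new index 5. The step ends at $(\emptyset,\{1,2\})$, and $f$ has risen from below 145 to above 191.

*The last $T$ steps.* The set $\mathcal U=\{1,2\}$ no longer changes and has $\tau(v)>0$. The old run is repeated and ends at the optimal pair $(\mathcal I_T,\{1,2\})$.

This proves (R1) and (R2). In each of the first $T+1$ steps the enlarged set has an $f$-value above 229, while the optimal value is below 193. In the remaining steps it exceeds the optimal value by at least $\epsilon^2\delta/2$, by (R3) and Lemma 1(b). □

**Theorem 3.** *For every $m\ge1$ there is a problem (1) with $n=5m+2$, $b=0$, rational data of encoding length polynomial in $n$, and $\operatorname{cond}(Q)<100$, on which the modified KR-Algorithm started from $\mathcal A=\mathcal N$ takes $2^{m+1}-1$ iterations. It never enters the recursion. After $2^m-1$ iterations the objective error still exceeds a fifth of its initial value.*

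*Proof.* The data $Q=\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$, $c=(3,1)^\top$ have a $(1,1/6)$-run, which passes through $\{1,2\}$ with $f=14/3$ to $\{1\}$ with $f=9/2$. Apply Lemma 2 $m$ times with $\epsilon=1/(Cm)$, where $C$ is a large integer independent of $m$.

We claim that after $k\le m$ applications $\|c\|\le40$ and the spectrum lies within distance $520\epsilon k\le0.01$ of $[5/28,16]$. If so, the spectrum lies in $[1/6,16.01]$, hence $\operatorname{cond}(Q)<100$ and $c^\top Q^{-1}c\le9600$. For large $C$, Lemma 2 applies again, with $\bar\varphi\le9600\epsilon^2$. From $\|d\|<35$ and $\|p\|<13$ we get $\|c'\|\le2600\epsilon+35+117\bar\varphi\le40$. The off-diagonal block of $Q'$ has norm at most $520\epsilon$. The claim follows by induction.

After $k$ applications $\delta=(\epsilon^2/2)^k/6$, so each $\bar\varphi$ can be chosen with $O(m\log 2m)$ binary digits. An application multiplies existing entries only by numbers with $O(\log 2m)$ digits. The encoding length is therefore polynomial.

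The final run has length $2^{m+1}-1$, and by (R1) all its steps are accepted. After $2^m-1$ steps $f<145$, whereas $f$ starts at 0 and ends above 191. □

The theorem applies to every method that starts from $\mathcal A=\mathcal N$ and accepts the plain step whenever it lowers $J$, regardless of what it does otherwise.

## 4 A new feasible method based on scaling

Dividing $J$ by a constant, we assume $\max_iq_{ii}=1$, so that $\lambda_{\min}(Q)=1/\kappa$. The method uses an upper bound $K\ge\kappa$. The default choice is $K=\operatorname{tr}Q^{-1}\le n\kappa$.

Let us call an active set $\mathcal A$ **safe** if its complement $\mathcal I$ is contained in $\mathcal I^*$. The set $\mathcal N$ is safe, and we shrink it while keeping it safe. To decide which bounds may go, we let the active variables take trial values. For $u\in\mathbb R^{\mathcal A}$ let $z[\mathcal A,u]$ be the minimizer of $P$ subject to $z_{\mathcal A}=u$. It satisfies $g_{\mathcal I}=0$, and $z[\mathcal A,0]=z(\mathcal I)$.

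We maintain $u$, $g_{\mathcal A}$ and the Schur complement

$$S=Q_{\mathcal A}-Q_{\mathcal A,\mathcal I}Q_{\mathcal I}^{-1}Q_{\mathcal I,\mathcal A}\succ0,\qquad S_{ii}\le1.$$

Let $S_i$ denote column $i$ of $S$. Adding $t$ to $u_i$ changes $g_{\mathcal A}$ by $-tS_i$ and $P$ by $-tg_i+\frac12t^2S_{ii}$.

For $\Delta>0$ and $u\ge0$ we call $z[\mathcal A,u]$ **$\Delta$-balanced** if

$$g_i\le3\Delta\ \text{ for all }i\in\mathcal A,\qquad g_i\ge\Delta\ \text{ for all }i\in\mathcal A\text{ with }u_i>0. \tag{4}$$

The method uses two kinds of moves.

- A **coordinate step** picks any $i$ that violates (4). It adds $\Delta$ to $u_i$ if $g_i>3\Delta$, and subtracts $\Delta$ otherwise. It costs $O(n)$ operations.
- A **release** of $i\in\mathcal A$ sets $g_{\mathcal A}\leftarrow g_{\mathcal A}-g_iS_i/S_{ii}$ and $S\leftarrow S-S_iS_i^\top/S_{ii}$, and deletes $i$ from $\mathcal A$. The other components of $u$ are kept. This is one step of Gaussian elimination, and it does not increase $P$.

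Table 2 shows how the moves are combined. A pass through the outer loop is an **iteration**, and a pass through the repeat loop is a **phase**.

```
Scaling Algorithm
Input:  Q ≻ 0 with max q_ii = 1;  b, q;  K ≥ κ.
Output: optimal active set A.

A ← N,  u ← 0,  S ← Q,  g ← Qb + q,  Δ ← ∞,  ρ ← 9nK
while g_i > 0 for some i ∈ A
    Δ ← min{ Δ, (1/4) max{g_i : i ∈ A} }
    repeat
        while (4) is violated: make a coordinate step
        release every i ∈ A with u_i > 2ρΔ
        Δ ← Δ/2
    until u = 0
endwhile
```

Table 2: The Scaling Algorithm. An empty vector $u$ counts as zero.

Apart from being halved, $\Delta$ changes only when $u=0$. The components of $u$ therefore remain nonnegative integer multiples of $\Delta$.

For the analysis write $e=z-z^*$ and introduce the merit function

$$M(z)=P(z)-P(z^*)+2\Delta\sum_{i\in\mathcal A}e_i .$$

An upward step changes $M$ by at most $-\Delta g_i+\frac12\Delta^2+2\Delta^2$, and a downward step by at most $\Delta g_i+\frac12\Delta^2-2\Delta^2$. Hence

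$$\text{every coordinate step lowers }M\text{ by at least }\Delta^2/2. \tag{5}$$

We bound the available decrease in terms of the weight

$$W(\mathcal A,\Delta)=\sum_{i\in\mathcal A}\min\{z_i^*/\Delta,\ \kappa\}.$$

Variables that are small compared with $\Delta$ contribute little to it, and released variables contribute nothing.

Two elementary estimates are needed. If $\mathcal A$ is safe and $z_{\mathcal A}\ge0$, then $(g^*)^\top e=(g^*)^\top z\le0$ by (2), and so

$$P(z)-P(z^*)\ge\frac{\|e\|^2}{2\kappa}. \tag{6}$$

If $z_{\mathcal A}\ge0$, then $e_i^-\le z_i^*$ on $\mathcal A$. The expression $a\Delta e_i^--(e_i^-)^2/(2\kappa)$ is thus at most $a\Delta z_i^*$, and it is also at most $a^2\kappa\Delta^2/2$. For $a\ge2$ this gives

$$a\Delta\sum_{i\in\mathcal A}e_i^--\frac{\|e\|^2}{2\kappa}\le\frac{a^2}2\Delta^2\,W(\mathcal A,\Delta). \tag{7}$$

**Lemma 4.** *If $z=z[\mathcal A,u]$ is $\Delta$-balanced, then*

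$$P(z)-P(z^*)+\Delta\sum_{i\in\mathcal A}e_i^+\le\tfrac92\Delta^2\,W(\mathcal A,\Delta).$$

*Proof.* Expanding $P$ at $z$ gives $P(z)-P(z^*)=-g^\top e-\frac12e^\top Qe$, where $g_{\mathcal I}=0$. Let $i\in\mathcal A$. If $e_i>0$, then $u_i>0$ and hence $g_i\ge\Delta$. In any case $g_i\le3\Delta$. Thus $-g_ie_i\le3\Delta e_i^--\Delta e_i^+$. Sum over $\mathcal A$ and apply (7) with $a=3$. □

The next lemma describes what happens when some indices are released at a balanced point and the step length is halved.

**Lemma 5.** *Let $\mathcal A\subseteq\mathcal A'$ be safe sets, let $z'=z[\mathcal A',u']$ be $2\Delta$-balanced, and put $z^0=z[\mathcal A,u'_{\mathcal A}]$. Form $M$ with $\mathcal A$ and $\Delta$. Then every $z=z[\mathcal A,u]$ with $u\ge0$ and $M(z)\le M(z^0)$ satisfies*

$$M(z^0)-M(z)\le20\Delta^2\,W(\mathcal A',\Delta),\qquad\|z-z^*\|\le\rho\Delta .$$

*Proof.* Write $W=W(\mathcal A',\Delta)$. We have $P(z^0)\le P(z')$, and $z^0$ agrees with $z'$ on $\mathcal A$. Lemma 4 with step length $2\Delta$ therefore gives

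$$M(z^0)\le P(z')-P(z^*)+2\Delta\sum_{i\in\mathcal A'}(z_i'-z_i^*)^+\le18\Delta^2\,W(\mathcal A',2\Delta)\le18\Delta^2W.$$

On the other hand, (6) and (7) with $a=2$ yield

$$M(z)\ge\frac{\|e\|^2}{2\kappa}-2\Delta\sum_{i\in\mathcal A}e_i^-\ge-2\Delta^2W.$$

This proves the first claim. Since $W\le n\kappa$, the two displays also give

$$\frac{\|e\|^2}{2\kappa}\le18n\kappa\Delta^2+2\Delta\sqrt n\,\|e\|.$$

For $t=\|e\|/(\kappa\sqrt n\,\Delta)$ this reads $t^2\le36+4t$. Hence $t<9$ and $\|e\|\le9nK\Delta=\rho\Delta$. □

For a phase with step length $\Delta$, let $\mathcal A$ be the active set during its coordinate steps. Let $\mathcal A'$ be the corresponding set of the preceding phase, with $\mathcal A'=\mathcal N$ for the first phase. We call $W(\mathcal A',\Delta)$ the **weight of the phase**.

**Lemma 6.** *All active sets generated by the algorithm are safe, and all its points $z[\mathcal A,u]$ satisfy $z\ge0$ and $z_{\mathcal I}>0$. A phase with step length $\Delta$ and weight $W$ makes at most $40W$ coordinate steps. At its end, no index with $z_i^*>3\rho\Delta$ is active.*

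*Proof.* We use induction on the phases and assume that $\mathcal A$ is safe. If $\Delta$ is half the preceding step length, the phase starts at the point $z^0$ of Lemma 5. Otherwise $\Delta$ has just been set to $\frac14\max_{i\in\mathcal A}g_i$. The starting point $z[\mathcal A,0]$ is then itself $2\Delta$-balanced, and Lemma 5 applies with $\mathcal A$ in place of $\mathcal A'$, which can only lower the weight.

In both cases, (5) and Lemma 5 show that there are at most $40W$ coordinate steps and that they stay within distance $\rho\Delta$ of $z^*$. Consequently every active index with $z_i^*>3\rho\Delta$ is released, and every released index has $z_i^*>\rho\Delta$. The new active set is therefore safe. By Lemma 5 with step length $\Delta/2$, the points produced by the releases also lie within distance $\rho\Delta$ of $z^*$.

As $\Delta$ never increases, every $i\in\mathcal I$ satisfies $z_i\ge z_i^*-\rho\Delta>0$ at all these points. Finally, $z_{\mathcal A}=u\ge0$. □

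**Lemma 7.** *The weights of all phases add up to at most $s\kappa\,(\log_2(nK/\kappa)+10)$. Each phase has weight at least $1/40$, and there are $O(s\log(nK))$ phases.*

*Proof.* Only indices in $\mathcal I^*$ contribute to the weights. Fix such an index $i$. The ratio $r=z_i^*/\Delta$ at least doubles from one phase to the next.

- The phases with $r\le\kappa$ receive at most $2\kappa$ from $i$ in total.
- At most $\log_2(3\rho/\kappa)+1$ phases have $\kappa<r\le3\rho$, and each receives at most $\kappa$.
- By Lemma 6, at most two phases have $r>3\rho$ and $i\in\mathcal A'$, and each receives $\kappa$.

Since $3\rho<2^5nK$, the first claim follows.

A phase that makes a coordinate step has weight $W\ge1/40$ by Lemma 6. The first phase of an iteration does make one, because $\max_ig_i\ge4\Delta$. A phase without steps therefore starts at a $\Delta$-balanced point with $u_j\ge\Delta$ for some $j$. If $z_j^*\ge\Delta/2$, then $W\ge1/2$. Otherwise $e_j^+>\Delta/2$, and Lemma 4 together with (6) gives $W>1/9$.

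In particular, each phase has an index $i\in\mathcal A'\cap\mathcal I^*$ with $z_i^*/\Delta\ge1/(40n)$. By the doubling argument, a fixed index does so in at most $\log_2(120n\rho)+3$ phases. □

We can now state our main result.

**Theorem 8.** *Let $Q\succ0$, $b,q\in\mathbb R^n$ and $K\ge\kappa$. The Scaling Algorithm stops after at most $s\le n$ iterations with the optimal solution of (1). All its points are feasible. The active sets reached at the ends of the iterations are primal feasible and strictly decreasing, and their objective values decrease strictly. The algorithm makes exactly $s$ releases and at most*

$$40\,s\kappa\,\big(\log_2(nK/\kappa)+10\big) \tag{8}$$

*coordinate steps. With the default choice of $K$, it uses $O(n^3+ns\kappa\log n)$ operations in total.*

*Proof.* By Lemmas 6 and 7, the quantity (8) bounds both the number of coordinate steps and the number of phases. Hence the algorithm stops. Each iteration ends with $u=0$, that is, at $z(\mathcal I)$, and this point is feasible by Lemma 6. At termination we also have $g\le0$, so $z=z^*$ by (2). As the final set is safe, $\mathcal I=\mathcal I^*$, and there have been exactly $s$ releases.

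Suppose that an iteration releases nothing. Its last phase then ends at the point where the iteration began. That point has $\max_ig_i\ge4\Delta$ for every step length $\Delta$ of the iteration, so it is not balanced, a contradiction. Thus $\mathcal I$ grows in every iteration. The new point $z(\mathcal I)$ is the unique minimizer of $P$ on a larger subspace. It differs from the old point because it is positive on $\mathcal I$, so $P$ decreases strictly.

Each coordinate step and each phase needs $O(n)$ operations apart from the releases. The releases need $O(n^2s)$ operations and provide a triangular factorization of $Q_{\mathcal I^*}$, from which $z^*$ is obtained in $O(n^2)$ operations. Computing $K=\operatorname{tr}Q^{-1}$ takes $O(n^3)$ operations and gives $nK/\kappa\le n^2$. □

## 5 Comments and extensions

**Remark 1.** *It is best to scale $Q$ to unit diagonal first. With $D=\operatorname{diag}(Q)$ we have $Q\succeq D/\kappa$, so this scaling does not increase $\kappa$. Its result is the same for all positive diagonal rescalings of $Q$. In our bounds, $\kappa$ may therefore be replaced by the smallest condition number attainable by diagonal scaling.*

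**Remark 2.** *The positive lower threshold in (4) is essential for Lemma 4. It gives the errors $e_i^+$ a favorable sign, so that only the errors $e_i^-\le z_i^*$ have to be paid for. With the symmetric threshold $g_i\ge-3\Delta$, the same argument would charge every active index in every phase.*

**Remark 3.** *Unlike the method of [11], the Scaling Algorithm does not take an arbitrary starting set. One may run that method first, from any guess and with a budget of $O(n^3)$ operations, without changing the order of the bound in Theorem 8.*

For ill-conditioned problems we add a safeguard. It relies on the following standard result on path-following with partial updates; see [16, Chapter 3] and, for the box case, [22]. Given a convex quadratic function on a cube in $\mathbb R^n$ and $0<\varepsilon<1$, one can compute in $O(n^3\log(2n/\varepsilon))$ operations a point of the cube whose objective error is at most $\varepsilon$ times the difference between the maximum and the minimum on the cube.

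**Theorem 9.** *For every $Q\succ0$, the Scaling Algorithm with the default $K$ can be safeguarded so that the assertions of Theorem 8 remain true and the number of operations is*

$$O\big(n^3+ns\min\{\kappa\log n,\ n^2\log^2(n\kappa)\}\big).$$

*Proof.* Within a phase, $M$ equals $\Psi(u)=\frac12u^\top Su-\bar c^\top u$ up to a constant, where $\bar c_i=g_i+(Su)_i-2\Delta$ does not depend on $u$. Let $\hat u$ minimize $\Psi$ over $u\ge0$, and put $w=S\hat u-\bar c$. Then $w\ge0$ and $w^\top\hat u=0$.

At the start of the phase all $u_i\le4\rho\Delta$. The distance bound of Lemma 5 holds for both this point and $\hat u$, so $\hat u_i\le U:=6\rho\Delta$. Since $|S_{ij}|\le1$, we get $\bar c_i\le nU$ for all $i$, and $\hat u_i=0$ whenever $\bar c_i<-nU$. Fix the latter variables at zero and restrict the others to $[0,U]$. On this cube $|\Psi|\le\frac32n^2U^2$. The quoted result thus provides $\tilde u\ge0$ with $\Psi(\tilde u)\le\Psi(\hat u)+\Delta^2$ in $O(n^3\log(n\rho))$ operations.

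Round $\tilde u$ down, by bisection, to a vector $\bar u$ of multiples of $\Delta$. We have

$$\Psi(u)-\Psi(\hat u)=w^\top u+\tfrac12(u-\hat u)^\top S(u-\hat u),$$

as well as $w^\top\bar u\le w^\top\tilde u$ and $(\bar u-\tilde u)^\top S(\bar u-\tilde u)\le n^2\Delta^2$. It follows that $\Psi(\bar u)-\Psi(\hat u)\le(n^2+2)\Delta^2$.

The safeguard computes $\bar u$ once a phase has made $n^2\lceil\log_2(n\rho)\rceil$ coordinate steps, and moves to $\bar u$ if this lowers $\Psi$. By (5), at most $2n^2+4$ further steps follow. The move lowers $M$ and keeps $u$ on the nonnegative grid, so the proofs of Section 4 are unaffected. Its cost is at most a constant times that of the steps already made in the phase, which preserves the first bound. Each phase now costs $O(n^3\log(n\kappa))$, and Lemma 7 gives the second bound. □

For well-conditioned problems the releases dominate the cost. They can be delayed and applied in blocks, as is done for dynamic matrix inverses [19].

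**Theorem 10.** *If a number $K\ge\kappa$ with $K\log n\le n$ is given, then (1) can be solved exactly in $O(n^{21/8}(K\log n)^{3/8})$ operations.*

*Proof.* Store $S$ as an explicit matrix minus fewer than $B$ pending rank-one terms. A column of $S$ is then available in $O(nB)$ operations, and a coordinate step or a release needs one column. By (8) there are $O(nK\log n)$ steps, releases and phases, with total cost $O(n^2BK\log n)$.

Whenever $B$ terms are pending, we subtract them from the explicit matrix. Matrices of order $B$ can be multiplied in $O(B^{12/5})$ operations [3], so this costs $O((n/B)^2B^{12/5})$. It happens at most $n/B$ times, for a total of $O(n^3B^{-3/5})$. The choice $B=\lceil(n/(K\log n))^{5/8}\rceil$ proves the claim. □

In particular, the problems of Theorem 3 are solved in $O(n^{2.63})$ operations.

## 6 Conclusion

The finite bound of [11] hides an exponential worst case, already for condition numbers below 100. Feasibility, monotone descent, exactness and the absence of tuning parameters can nevertheless be combined with at most $n$ index changes and with a running time that does not depend on $b$ and $q$. For $\kappa\le n/\log n$, finding the optimal active set costs no more, in order of magnitude, than factoring a dense Hessian once.

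These are worst-case statements in exact arithmetic, and we have not tested the method numerically. It remains open whether a nearly cubic bound is possible with only logarithmic dependence on $\kappa$.

## A Appendix

### A.1 The complexity bound for two-sided bounds

The operation count carries over to constraints $a\le x\le b$, with $\operatorname{cond}(Q)$ in place of $\kappa$. The method is applied to a dual problem, so primal feasibility of the iterates is not claimed here.

**Theorem 11.** *Let $Q\succ0$ and $a,b,q\in\mathbb R^n$ with $a\le b$. The minimizer $x^*$ of $J$ on $\{a\le x\le b\}$ can be computed exactly in*

$$O\big(n^3+n^2\min\{\operatorname{cond}(Q)\log n,\ n^2\log^2(n\operatorname{cond}(Q))\}\big)$$

*operations.*

*Proof.* The multipliers $\alpha^*=(Qx^*+q)^-$ and $\gamma^*=(Qx^*+q)^+$ minimize the negated dual function

$$G(\alpha,\gamma)=\tfrac12(q+\alpha-\gamma)^\top Q^{-1}(q+\alpha-\gamma)+b^\top\alpha-a^\top\gamma$$

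over $\alpha,\gamma\ge0$. Since $(\alpha^*)^\top\gamma^*=0$, they also minimize $G(\alpha,\gamma)+\alpha^\top\gamma/\Lambda$ over this set, for every $\Lambda>0$.

Reduce $Q$ to tridiagonal form by an orthogonal similarity, which takes $O(n^3)$ operations, and let $\Lambda$ be the largest absolute row sum of the result. Then $\lambda_{\max}(Q)\le\Lambda\le\sqrt3\,\lambda_{\max}(Q)$.

The Hessian of the modified function acts as $\Lambda^{-1}I$ on vectors $(v,v)$, and as $2Q^{-1}-\Lambda^{-1}I\succeq\Lambda^{-1}I$ on vectors $(v,-v)$. Its diagonal entries are at most $1/\lambda_{\min}(Q)$. We thus have a strictly convex problem in $2n$ variables with one-sided bounds and $\kappa\le\sqrt3\operatorname{cond}(Q)$. Theorem 9 yields its unique minimizer $(\alpha^*,\gamma^*)$, and $x^*=-Q^{-1}(q+\alpha^*-\gamma^*)$. □
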